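\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\qed}{\hfill$\square$\medskip}

\title{\bf Necessary and sufficient conditions for posterior propriety in spatial Student-t regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective priors for spatial regression are improper, so the existence of the posterior has to be proved. For the spatial Student-t model without a nugget, Ordo\~nez, Prates, Matos and Lachos proposed an approximate reference prior and stated sufficient conditions on the exponent $a$ of its factor $(\sigma^2)^{-a}$. We obtain the exact reference prior and give a necessary and sufficient condition for posterior propriety. It holds for every real $a$, every set of sites, every regression matrix and every data vector, with or without a nugget, and for rough as well as smooth correlations. It also covers both Jeffreys priors and the approximate prior. The earlier conditions turn out to be neither necessary nor sufficient. In particular, with an intercept and exponential correlation, the approximate prior with $a=1$ gives an improper posterior for all data, and the exact prior removes this defect.
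\end{abstract}

\section{Introduction}

A Bayesian geostatistical analysis needs a prior for the range of the correlation. This prior is hard to elicit, and default choices are delicate because the integrated likelihood need not vanish at large ranges. The usual defaults contain a factor $(\sigma^2)^{-a}$. The set of exponents $a$ that give a proper posterior determines which of them can be used, and also which posterior moments of $\sigma^2$ exist.

For Gaussian fields the problem was first studied systematically by Berger, De Oliveira and Sans\'o (2001). A nugget was included by Ren, Sun and He (2012), Kazianka and Pilz (2012) and Gu, Wang and Berger (2018). Mur\'e (2021) observed that the nonsingularity assumption underlying this line of work fails for smooth correlations. He proved that the reference posterior is nevertheless proper when $a=1$, there is no nugget, and the data avoid a null set. This is the closest earlier result for smooth correlations. The review of Gu and De Oliveira (2025) records that the proofs for smooth correlations with a nugget remain incomplete.

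For independent Student-t errors, objective priors were derived by Fonseca, Ferreira and Migon (2008) and He, Sun and He (2021). Vallejos and Steel (2013) showed that $a>1$ forces a lower bound on the degrees of freedom. The spatial model was taken up by Ordo\~nez, Prates, Matos and Lachos (2020), hereafter OPML. They approximate the reference prior by replacing two conditional expectations with marginal ones. Their main result, Theorem 3.2, tabulates ranges of $a$ that are stated to ensure propriety for four correlation families without a nugget. All our statements about OPML concern the formulas printed in their arXiv text of April 2020.

Here we determine the set of admissible exponents exactly, endpoints included. We do so for each data vector, for four priors, and for a class of correlations containing those four families. Except for the approximate prior, we allow an unknown nugget and any lower bound on the degrees of freedom. As far as we know, the characterization is new in the Gaussian case too. The proof uses a basis graded by polynomial degree. This device comes from work on flat limits of kernel matrices (Schaback, 2005; Wathen and Zhu, 2015; Barthelm\'e and Usevich, 2021; Diab and Batenkov, 2024), and letting the noise ratio vary as a power of the range appears in Barthelm\'e et al.\ (2023). Our main addition is a two-sided estimate of the prior that is uniform in the nugget. It reduces the posterior integral to finitely many explicit tests.

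Section~\ref{s:model} sets up the model. Section~\ref{s:prior} derives the priors and proves the characterization. Section~\ref{s:sel} compares the priors at their default exponents, Section~\ref{s:lat} works out the two scenarios of OPML, and Section~\ref{s:disc} concludes. The longer calculations are in the Appendix.

\section{The Student-t Spatial Regression Model}\label{s:model}

Let $s_1,\dots,s_n\in\mathbb R^d$ be distinct sites and $d_{ij}=\|s_i-s_j\|$. Let $X$ be an $n\times p$ matrix of rank $p\ge0$, with $m=n-p\ge2$. The model is
\begin{equation}\label{model}
Y\sim t_n\big(X\beta,\ \sigma^2(R+\eta I),\ \nu\big),\qquad R=[\rho(d_{ij}/\phi)],
\end{equation}
where $t_k(0,\Sigma,\nu)$ has density
\[
\frac{\Gamma\{(\nu+k)/2\}\,\nu^{\nu/2}}{\Gamma(\nu/2)\,\pi^{k/2}|\Sigma|^{1/2}}\,(\nu+x^\top\Sigma^{-1}x)^{-(\nu+k)/2}.
\]
Here $\sigma^2,\phi>0$, and $\nu>\nu_0$ for a fixed $\nu_0\ge0$. Without a nugget, $\eta=0$ and we set $q=1$. With a nugget, $\eta>0$ is unknown and $q=2$. The correlation function satisfies two conditions.

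\begin{itemize}
\item[(C1)] $\rho$ is nonincreasing and continuously differentiable on $(0,\infty)$, and $\rho(\|\cdot\|)$ is the characteristic function of a probability density $f$ on $\mathbb R^d$.
\item[(C2)] Near zero, $\rho(r)=F(r^2)+T(r)$, where for some $\kappa\in(0,\infty]$
\[
T(r)=\begin{cases}
r^{2\kappa}H(r,r^{2\kappa}),&\kappa\text{ finite and not an integer},\\
r^{2\kappa}H(r^2)\log r,&\kappa\text{ an integer},\\
0,&\kappa=\infty.
\end{cases}
\]
The functions $F$ and $H$ are analytic at the origin, and $H(0)\neq0$.
\end{itemize}

By (C1), $\rho(\infty)=0$. Also $R$ is positive definite, because a nonzero exponential sum vanishes only on a null set. The conditions hold for the spherical family ($d\le3$, $\kappa=1/2$) and the Mat\'ern family of smoothness $\kappa$. They also hold for the power exponential family $e^{-r^\alpha}$ and the Cauchy family $(1+r^\alpha)^{-\gamma}$, with $\kappa=\alpha/2$ if $0<\alpha<2$ and $\kappa=\infty$ if $\alpha=2$.

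Write $\e=1/\phi$ and $\ell=\log\phi$, and let a dot denote $\e\,d/d\e$. A \emph{monomial} is a function $\e^t\ell^r$ with $t,r$ real, or the zero function. Monomials are compared as $\e\to0$, and $\vee$ denotes the larger of two. We write $A\asymp B$ if each is at most a constant times the other. The \emph{order} of a function is the monomial to which it is equivalent in this sense. A monomial $M$ is \emph{integrable} if $\int_0^{1/2}M\,d\e/\e<\infty$, that is, if
\[
M=0,\qquad\text{or}\quad t>0,\qquad\text{or}\quad t=0\text{ and }r<-1 .
\]

Let $P_k\subset\mathbb R^n$ consist of the values at the sites of polynomials of degree at most $k$, with $P_{-1}=\{0\}$. Put $U_k=\col X+P_k$, so that $U_{n-1}=\mathbb R^n$. For each $k\ge0$ choose an orthonormal basis of $U_k\cap U_{k-1}^\perp$, and say that its $n_k$ vectors have \emph{degree} $k$. Together these vectors form the columns of an $n\times m$ matrix $W$, with degrees $k_1\le\dots\le k_m$. Set
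\[
z=W^\top y,\qquad K=W^\top RW,\qquad K_\eta=K+\eta I .
\]
For $y\notin\col X$, let $k_y$ be the least $k$ with $y\in U_k$. Equivalently, $k_y=\max\{k_i:z_i\ne0\}$. The \emph{scale} of degree $k$ is
\[
\lambda(k)=\e^{2k}\ \ (k<\kappa),\qquad \lambda(k)=\e^{2\kappa}\ell\ \ (k=\kappa),\qquad \lambda(k)=\e^{2\kappa}\ \ (k>\kappa).
\]
Put $\lambda_i=\lambda(k_i)$, $\lambda_y=\lambda(k_y)$ and $\Lambda=\diag(\lambda_i)$. Let $\lambda_{(1)}>\dots>\lambda_{(L)}$ be the distinct $\lambda_i$. They divide the coordinates into $L$ blocks, and $\lambda_y=\lambda_{(L)}$ for almost every $y$.

A tilde marks any of these objects computed without regressors, so with $n$ in place of $m$. Every $\lambda_i$ occurs among the $\tilde\lambda_i$, since $U_k\ne U_{k-1}$ implies $P_k\ne P_{k-1}$. The degrees $\tilde k_i$ have no gaps, since $P_k=P_{k-1}$ implies $P_{k+1}=P_k$.

\section{The Reference and Jeffreys Priors}\label{s:prior}

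\subsection{Prior density for $(\beta,\sigma^2,\phi,\eta,\nu)$}

Let $\theta=\log\e$ if $q=1$, and $\theta=(\log\e,\log\eta)$ if $q=2$. Prior densities are taken with respect to $d\beta\,d\sigma^2\,d\theta\,d\nu$. Consider
\begin{equation}\label{form}
\pi\propto(\sigma^2)^{-a}\,g(\nu)\,w(\theta),\qquad a\in\mathbb R .
\end{equation}
We assume that $w\ge0$ is continuous and not identically zero. We also assume that $g$ is positive and continuous on $(0,\infty)$, with $g\asymp\nu^{-1/2}$ at zero and $g=O(\nu^{-2})$ at infinity. Throughout,
\[
b=m/2+a-1 .
\]

\begin{proposition}\label{p:red}
Under \eqref{form}, the posterior is proper if and only if
\begin{itemize}
\item[(i)] $y\notin\col X$ and $b>0$,
\item[(ii)] $a<1+\nu_0/2$ when $\nu_0>0$, and $-1/2<a\le1$ when $\nu_0=0$,
\end{itemize}
and $\int V\,d\theta<\infty$, where $V=w\,|K_\eta|^{-1/2}(z^\top K_\eta^{-1}z)^{-b}$.
\end{proposition}

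\pf Integrating the likelihood over $\beta$ gives a constant times the $t_m(0,\sigma^2K_\eta,\nu)$ density at $z$. If $z=0$, the integrand is a power of $\sigma^2$ and its integral diverges. Otherwise the substitution $x=z^\top K_\eta^{-1}z/(\nu\sigma^2)$ leads to $\int_0^\infty x^{b-1}(1+x)^{-(\nu+m)/2}dx$. This is finite exactly when $b>0$ and $a<1+\nu/2$. What remains is then a constant times $A(\nu)g(\nu)V(\theta)$, where
\[
A(\nu)=\nu^{a-1}\,\Gamma(\nu/2+1-a)/\Gamma(\nu/2),
\]
as in Proposition 3.1 of OPML. The function $A$ is bounded at infinity. If $\nu_0>0$ and $a=1+\nu_0/2$, it has a nonintegrable pole at $\nu_0$. If $\nu_0=0$, we need $a\le1$. In that case $A=1$ for $a=1$, while $Ag\asymp\nu^{a-1/2}$ at zero for $a<1$. This gives (ii). \qed

\subsection{Exact form of the priors}

As in Berger et al.\ (2001) and OPML, the reference prior $\pi^R$ is flat in $\beta$ and is the Jeffreys prior of the likelihood integrated over $\beta$. Let $\pi^J$ be the Jeffreys-rule prior. Let $\pi^I$ be the independence Jeffreys prior, which treats $\beta$ as a separate block. Let $\pi^O$ be the approximation in Theorem 3.1 of OPML, defined for $q=1$ and $\nu_0>4$ and restated in Appendix~\ref{a:prior}.

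Give symmetric matrices the inner product $\tr(K_\eta^{-1}AK_\eta^{-1}B)$. Let $J(\e,\eta)$ be the square root of the Gram determinant of
\[
(K,\dot K)\quad\text{if }q=1,\qquad\qquad (K,\dot K,\eta I)\quad\text{if }q=2 .
\]
Put $J_O=[\tr\{(K^{-1}\dot K)^2\}]^{1/2}$. With $\psi_1$ the trigamma function, define $\Delta_k(\nu)=I_{ss}I_{\nu\nu}-I_{s\nu}^2$, where
\begin{gather*}
I_{ss}=\frac{k\nu}{2(\nu+k+2)},\qquad I_{s\nu}=-\frac{k}{(\nu+k)(\nu+k+2)},\\
I_{\nu\nu}=\frac14\Big\{\psi_1\Big(\frac\nu2\Big)-\psi_1\Big(\frac{\nu+k}2\Big)\Big\}-\frac{k(\nu+k+4)}{2\nu(\nu+k)(\nu+k+2)} .
\end{gather*}
Finally, let $g_{k,r}(\nu)=\{(\nu+k)/(\nu+k+2)\}^{r/2}\Delta_k(\nu)^{1/2}$.

\begin{theorem}\label{t:prior}
Each $g_{k,r}$ satisfies the assumptions on $g$ in \eqref{form}, and
\begin{align*}
\pi^R&\propto\sigma^{-2}g_{m,q}(\nu)\,J,&
\pi^J&\propto\sigma^{-2-p}g_{n,q+p}(\nu)\,\tilde J\,|K_\eta|^{1/2}|\tilde K_\eta|^{-1/2},\\
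\pi^I&\propto\sigma^{-2}g_{n,q}(\nu)\,\tilde J,&
\pi^O&\asymp\sigma^{-2}g_{m,0}(\nu)\,J_O .
\end{align*}
The last relation holds uniformly over the parameter space.
\end{theorem}

The proof is in Appendix~\ref{a:prior}. From now on, the power of $\sigma^2$ in each prior is replaced by $(\sigma^2)^{-a}$. The default is $a=1$, except that it is $a=1+p/2$ for $\pi^J$. A prior that vanishes identically is excluded.

\subsection{Propriety of the posterior}

Two lemmas describe the likelihood and the priors at large ranges. They are proved in Appendices~\ref{a:flat} and~\ref{a:order}.

\begin{lemma}\label{l:flat}
As $\e\to0$, the matrix $G=\Lambda^{-1/2}K\Lambda^{-1/2}$ tends to a positive definite limit $G_0$, and $\dot G=O(\ell^{-3/2})$. Uniformly in small $\e$ and all $\eta\ge0$,
\begin{equation}\label{lik}
|K_\eta|\asymp\prod_i(\lambda_i\vee\eta),\qquad z^\top K_\eta^{-1}z\asymp(\lambda_y\vee\eta)^{-1}\quad(z\ne0).
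\end{equation}
If $q=2$, then with the same uniformity
\begin{equation}\label{cb}
J(\e,\eta)\asymp\eta\sum_S|D_S(\e)|\prod_{(i,k)\in S}\{(\lambda_i\vee\eta)(\lambda_k\vee\eta)\}^{-1/2}.
\end{equation}
Here $S$ runs over sets of three index pairs, and $D_S$ is the determinant with rows $(K_{ik},\dot K_{ik},\delta_{ik})$, $(i,k)\in S$. Each $|D_S|$ has order $0$ or $\e^t\ell^r$ with $r\ge0$.
\end{lemma}

By \eqref{cb}, $J(\e,\lambda_{(s)})$ has an order for each $s$. To evaluate these orders we need three definitions.

First, use (C2) to expand $K=\sum_r u_rC_r$ in decreasing monomials $u_r$, with constant matrices $C_r$. If $q=2$, regard the $C_r$ modulo multiples of $I$. Let $u$ be the first monomial with a nonzero coefficient, and $v$ the first whose coefficient is not a multiple of that one. Set
\[
j_*=\begin{cases}
uv/\lambda_{(1)}^2,&\text{if $u$ and $v$ contain different powers of $\e$},\\
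uv/(\ell\lambda_{(1)}^2),&\text{if they contain the same power},\\
0,&\text{if there is no such pair}.
\end{cases}
\]
Second, for $L\ge2$, put $\chi=1/\ell$ if $\lambda_{(1)}=\e^{2\kappa}\ell$, and $\chi=1$ otherwise. Third, call the design \emph{degenerate} if $L=2$ and $G_0$ is block diagonal with its second block a multiple of the identity.

\begin{lemma}\label{l:order}
As $\e\to0$, the following hold.
\begin{itemize}
\item[(a)] If $q=1$, then $J\asymp j_*$ when $L=1$, and $J\asymp\chi$ when $L\ge2$. Also $\tilde J\asymp J_O\asymp1$.
\item[(b)] If $q=2$, then $J(\e,\lambda_{(1)})\asymp j_*$. For $s\ge2$, $J(\e,\lambda_{(s)})=O(\chi)$, and its order is $\chi$ unless the design is degenerate.
\item[(c)] The monomial $j_*$ is integrable.
\end{itemize}
\end{lemma}

Both lemmas also apply with tildes. We now attach to each prior a spatial factor and a list of scales $\mu_1,\dots,\mu_N$. We also attach a test set $\mathcal T$, which is $\{0\}$ when there is no nugget.
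\begin{center}
\begin{tabular}{lcccc}
\hline
Prior&Spatial factor&$N$&$\mu_i$&$\mathcal T$ with a nugget\\ \hline
$\pi^R$&$J$&$m$&$\lambda_i$&$\{\lambda_i\}$\\
$\pi^I$&$\tilde J$&$m$&$\lambda_i$&$\{\tilde\lambda_i\}$\\
$\pi^J$&$\tilde J$&$n$&$\tilde\lambda_i$&$\{\tilde\lambda_i\}$\\
$\pi^O$&$J_O$&$m$&$\lambda_i$&not defined\\ \hline
\end{tabular}
\end{center}
For $\lambda\in\mathcal T$, let $j_\lambda$ be the order of the spatial factor along $\eta=\lambda$. Lemma~\ref{l:order} gives it in all cases but one, the second scale of a degenerate design, where it is read from \eqref{cb}.

\begin{theorem}\label{t:main}
Assume (C1) and (C2). Take any of the four priors, any $a\in\mathbb R$ and any $y\in\mathbb R^n$. The posterior in model \eqref{model} is proper if and only if all of the following hold:
\begin{itemize}
\item[(i)] $y\notin\col X$ and $b>0$;
\item[(ii)] $a<1+\nu_0/2$ when $\nu_0>0$, and $-1/2<a\le1$ when $\nu_0=0$;
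\item[(iii)] $b<N/2+2$, if there is a nugget;
\item[(iv)] for every $\lambda\in\mathcal T$, the following monomial is integrable:
\[
M_\lambda=j_\lambda\,(\lambda_y\vee\lambda)^b\prod_{i=1}^N(\mu_i\vee\lambda)^{-1/2}.
\]
\end{itemize}
\end{theorem}

Condition (iii) reads $a<3$ for $\pi^R$ and $\pi^I$, and $a<3+p/2$ for $\pi^J$.

\medskip
\pf By Proposition~\ref{p:red} and Theorem~\ref{t:prior}, we may assume (i) and (ii), and must show that $\int V\,d\theta<\infty$ is equivalent to (iii) and (iv). Fix a small $\e_0>0$.

\emph{Bounded ranges.} On $\e\ge\e_0$ the matrix $R$ is continuous and positive definite, and it tends to $I$ as $\e\to\infty$. So the eigenvalues of $K_\eta$ and $\tilde K_\eta$ are uniformly of size $1+\eta$. Hence
\[
V\le C\|\dot R\|\quad(q=1),\qquad V\le C\|\dot R\|\,\eta(1+\eta)^{b-N/2-3}\quad(q=2).
\]
Since $\rho$ is monotone and bounded, $\int\|\dot R\|\,d\e/\e<\infty$. This region therefore has finite mass under (iii).

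Conversely, let $q=2$. The prior is not identically zero, so the three matrices in its Gram determinant are linearly independent on some compact interval of $\e$. On that interval $V\asymp\eta^{b-N/2-2}$ as $\eta\to\infty$. Thus (iii) is necessary, and we assume it from now on.

\emph{Large ranges without a nugget.} For $\e\le\e_0$, \eqref{lik} gives $V\asymp M_0$, which is the claim.

\emph{Large ranges with a nugget.} By \eqref{lik} and \eqref{cb}, $V\asymp\sum_SV_S$ uniformly in $\e\le\e_0$ and $\eta>0$, where
\[
V_S(\e,\eta)=|D_S(\e)|\,\eta\prod_{\lambda\in\mathcal T}(\lambda\vee\eta)^{c_{S,\lambda}},\qquad\sum_{\lambda}c_{S,\lambda}=b-N/2-3 .
\]
The exponents $c_{S,\lambda}$ are constants, and $D_S$ carries a tilde for the Jeffreys priors. For $\lambda\in\mathcal T$ and $\lambda\le\eta\le2\lambda$, it follows that $V\asymp M_\lambda$. This band has measure $\log2$ under $d\eta/\eta$, so (iv) is necessary.

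Now assume (iv). For fixed $\e$, each $V_S$ is a continuous piecewise power of $\eta$ with knots at $\mathcal T$, and $V_S(\e,\lambda)=O(M_\lambda)$ at each knot. Its exponent is $1$ below the smallest knot and $b-N/2-2<0$ above the largest. These two pieces contribute $O(\sum_\lambda M_\lambda)$ to $\int V_S\,d\eta/\eta$. So does every piece between knots whose exponent is not zero.

A piece with exponent zero, between consecutive knots $\lambda>\lambda'$, contributes $O\{M_\lambda\log(\lambda/\lambda')\}$. There are two cases.
\begin{itemize}
\item $\lambda=\e^{2k}$ with $k<\kappa$. Every scale at least as large as $\lambda$ is then a pure power of $\e$. By the last assertion of Lemma~\ref{l:flat}, $M_\lambda$ is zero or equals $\e^t\ell^r$ with $r\ge0$. In the latter case (iv) forces $t>0$, so the extra factor $O(\ell)$ preserves integrability.
\item $\lambda=\e^{2\kappa}\ell$ and $\lambda'=\e^{2\kappa}$. The extra factor is $\log\ell$, which preserves the integrability of any monomial.
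\end{itemize}
Summing over the finitely many pieces and sets $S$ completes the proof. \qed

The next corollary, proved in Appendix~\ref{a:table}, puts the theorem in the form of Table 1 of OPML. Its assumption on the sites serves only to fix $u$ and $v$ and to exclude degeneracy where that matters. Every regular lattice of size at least $5\times2$ satisfies it.

\begin{corollary}\label{c:table}
Let $d=2$ and $X=\one$. Suppose that the sites are not collinear and include five equally spaced points on a line. Suppose that $\lambda_y=\lambda_{(L)}$, as holds for almost every $y$. Put
\[
\bar\kappa=\min(\kappa,k_m),\qquad a_0=1-\frac12\sum_{1\le k<\bar\kappa}n_k\Big(1-\frac k{\bar\kappa}\Big).
\]
The posterior is proper if and only if $a$ satisfies (i), (ii) and the entry of Table~\ref{tab}.
\end{corollary}

\begin{table}[htbp]
\centering\small
\caption{Exact conditions for a constant mean. At $\dagger$, equality is also allowed precisely when $\kappa$ is an integer, $\kappa<k_m$ and $n_\kappa\ge3$.}\label{tab}
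\medskip
\begin{tabular}{llll}
\hline
&\multicolumn{2}{c}{No nugget}&Nugget\\
Correlation family&$\pi^O$, $\pi^I$&$\pi^R$&$\pi^R$\\ \hline
Spherical&$a>1$&$a>-1$&$-1<a<3$\\
Power exponential, Cauchy, $\alpha<2$&$a>1$&$a>0$&$0<a<3$\\
Power exponential, Cauchy, $\alpha=2$&$a>a_0$&$a>a_0$&$1/2<a<3$\\
Mat\'ern, $\kappa<1$&$a>1$&$a>2-1/\kappa$&$2-1/\kappa<a<3$\\
Mat\'ern, $\kappa=1$&$a>1$&$a\ge1$&$1\le a<3$\\
Mat\'ern, $\kappa>1$&$a>a_0\ \dagger$&$a>a_0\ \dagger$&$1/\min(\kappa,2)<a<3$\\ \hline
\end{tabular}
\end{table}

\section{Prior Selection}\label{s:sel}

We return to arbitrary sites and regressors, beginning with the approximate prior.

\begin{corollary}\label{c:opml}
Let $\one\in\col X$ and $\kappa<1$. The posterior under $\pi^O$ is proper if and only if $y\notin\col X$ and $1<a<1+\nu_0/2$. At the default $a=1$ it is improper for every $y$.
\end{corollary}

\pf All scales equal $\e^{2\kappa}$ and $j_0=1$, so $M_0=\e^{2\kappa(a-1)}$. \qed

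Theorem 3.2 of OPML allows $a=1$ here, so it is false as stated. The marginal densities that they use for model selection are infinite in this case. Their proof asserts that $\tr(K^{-1}\partial_\phi K)$ decays faster than $1/\phi$ when there is an intercept, whereas Lemma~\ref{l:flat} shows it to be asymptotic to $-2\kappa m/\phi$. In the exact prior the leading terms cancel, as they do in Berger et al.\ (2001). The approximation loses that cancellation.

\begin{corollary}\label{c:def}
Let $y\notin\col X$, and give each prior its default exponent.
\begin{itemize}
\item[(a)] If $\lambda_y=\lambda_{(L)}$, the posterior under $\pi^R$ is proper, with or without a nugget. Otherwise, suppose that there is no nugget or that the design is not degenerate. Then the posterior is proper if and only if $\chi\prod_i(\lambda_y/\lambda_i)^{1/2}$ is integrable. For $\kappa$ infinite or not an integer, this says
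\begin{equation}\label{mean}
\min(k_y,\kappa)>\frac1m\sum_{i=1}^m\min(k_i,\kappa).
\end{equation}
\item[(b)] Let $n\ge d+2$ and $p\ge1$. With or without a nugget, the posterior under $\pi^J$ is proper if and only if $\nu_0>p$ and $\prod_{i=1}^n(\lambda_y/\tilde\lambda_i)^{1/2}$ is integrable.
\item[(c)] Without a nugget, the posterior under $\pi^I$ is proper if and only if $\prod_i(\lambda_y/\lambda_i)^{1/2}$ is integrable. With a nugget, it is improper whenever $\one\in\col X$ and $n\ge d+2$.
\end{itemize}
\end{corollary}

\pf In all cases $b=N/2$, so (i) and (iii) hold, and
\[
M_\lambda=j_\lambda\prod_i\{(\lambda_y\vee\lambda)/(\mu_i\vee\lambda)\}^{1/2}.
\]
Condition (ii) holds when $a=1$, and it reads $\nu_0>p$ in (b).

(a) At $\lambda=\lambda_{(1)}$, and at $\lambda=0$ when $L=1$, we have $M_\lambda=j_*$, which is integrable. At $\lambda=\lambda_{(s)}\ge\lambda_y$ with $s\ge2$, we have $M_\lambda\le\chi(\lambda_{(2)}/\lambda_{(1)})^{1/2}$. This bound contains a positive power of $\e$ or equals $\ell^{-3/2}$, so it is integrable. It also holds at $\lambda=0$ when $\lambda_y=\lambda_{(L)}$ and $L\ge2$. This proves the first claim. If $\lambda_y>\lambda_{(L)}$, the remaining tests have $\lambda<\lambda_y$. They satisfy $M_\lambda\le\chi\prod_i(\lambda_y/\lambda_i)^{1/2}$, with equality at the smallest element of $\mathcal T$.

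(b) Without regressors, $\tilde\lambda_{(1)}=1$ and $\tilde\chi=1$. That design is not degenerate when $n\ge d+2$. Indeed, if $\kappa\ge1$, the degrees $0,1,2$ all occur and give three scales. If $\kappa<1$, the second block of $\tilde G_0$ is the form $H(0)[d_{ij}^{2\kappa}]$ on $\one^\perp$ (Appendix~\ref{a:flat}). Evaluating it on differences of two coordinate vectors shows that it is scalar only for equidistant sites, which requires $n\le d+1$. The proof of (a) now applies with tildes.

(c) Without a nugget, $j_0=1$. With a nugget and $\one\in\col X$, the test $\lambda=\tilde\lambda_{(2)}$ is at least as large as every $\lambda_i$. Hence $M_\lambda=j_\lambda=1$, which is not integrable. \qed

For rough Gaussian fields, the failure of $\pi^I$ in the presence of an intercept goes back to Berger et al.\ (2001). Part (c) shows that smoothness can remove this failure, and that a nugget brings it back.

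\section{Lattice Study}\label{s:lat}

OPML simulate from the exponential correlation on a regular $10\times10$ lattice. We evaluate the conditions analytically for their two mean structures, taking $\nu_0=4.1$. In both, Corollary~\ref{c:opml} shows that $\pi^O$ with $a=1$ gives an improper posterior.

\textbf{Scenario 1} has a constant mean. For the exponential correlation and nonconstant $y$, the exact range under $\pi^R$ is $0<a<3.05$ without a nugget, and $0<a<3$ with one. Multiplying by $\sigma^{2r}$ changes $a$ to $a-r$. So the reference posterior moment of $\sigma^2$ of order $r>0$ exists exactly when $r<1$.

On this lattice, $n_k$ is the number of pairs in $\{0,\dots,9\}^2$ with sum $k$, for $k\ge1$. Thus $m=99$, $k_m=18$ and $\sum k_i=900$. For the correlation $e^{-r^2}$ we get $a_0=-23.5$, against the bound $0$ of OPML. A nugget raises the threshold to $1/2$. At $a=1$, \eqref{mean} shows that the reference posterior is improper exactly on $P_9$, a subspace of dimension $55$.

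\textbf{Scenario 2} has a full quadratic mean, so $p=6$. For the exponential correlation, $L=1$ and $\lambda_{(1)}=\e$. The coefficient of $\e^2$ in $K$ vanishes by \eqref{vanish} below. Take third differences along a row, with steps $1$, $2$ and $3$. On these three contrasts, the forms $I$, $[d_{ij}]$ and $[d_{ij}^3]$ take values that are nonzero multiples of $(1,1,1)$, $(1,2,3)$ and $(1,8,27)$. The forms are therefore independent, so $u=\e$, $v=\e^3$ and $j_*=\e^2$.

For $y\notin\col X$, the exact range under $\pi^R$ is then $-1<a<3.05$ without a nugget, and $-1<a<3$ with one. The Jeffreys-rule posterior is improper for every $y$, because $\nu_0<p$.

\section{Discussion}\label{s:disc}

Theorem~\ref{t:main} decides propriety for the reference prior, both Jeffreys priors and the approximation of OPML. The exact reference prior uses the same traces as the approximation and needs no lower bound on $\nu$. At $a=1$ it gives a proper posterior for almost every data vector, so it is the one we recommend. Deleting condition (ii) gives the characterization for Gaussian fields under $\pi^R$, $\pi^I$ and $\pi^J$, since the spatial factors and the function $V$ are the same there.

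At $a=1$ we have $A(\nu)=1$, so the marginal reference posterior of $\nu$ equals its prior. This is an instance of the invariance found by Osiewalski and Steel (1993) for elliptical regression. Our results concern one range parameter and known smoothness. We have not determined the admissible exponents for anisotropic correlations or unknown $\kappa$.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{t:prior}}\label{a:prior}

Consider a $t_k$ law with scale matrix $e^s\Psi(\theta)$, and put $B_i=\Psi^{-1}\partial\Psi/\partial\theta_i$. Its Fisher information is given by Lange, Little and Taylor (1989). The entries for $(s,\nu)$ are $I_{ss}$, $I_{s\nu}$ and $I_{\nu\nu}$ above. With $c_i=\tr B_i/k$, the others are $I_{is}=c_iI_{ss}$, $I_{i\nu}=c_iI_{s\nu}$ and
\[
I_{ij}=\frac{(\nu+k)\tr(B_iB_j)-\tr B_i\tr B_j}{2(\nu+k+2)}
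=c_ic_jI_{ss}+\frac{\nu+k}{2(\nu+k+2)}\{\tr(B_iB_j)-kc_ic_j\}.
\]
A location $X\beta$ adds the orthogonal block $\frac{\nu+k}{\nu+k+2}e^{-s}X^\top\Psi^{-1}X$.

Subtract $c_i$ times row and column $s$ from row and column $i$. The determinant for $(s,\theta,\nu)$ becomes
\[
2^{-q}g_{k,q}(\nu)^2\det[\tr(B_iB_j)-kc_ic_j].
\]
For $\Psi=K_\eta$ the last determinant is $J^2/m$, and for $\Psi=R+\eta I$ it is $\tilde J^2/n$. The three exact formulas follow from $ds=d\sigma^2/\sigma^2$ and the standard identity
\[
|X^\top(R+\eta I)^{-1}X|=|X^\top X|\,|K_\eta|/|\tilde K_\eta| .
\]

The score for $s$ is bounded and nonconstant, while the score for $\nu$ is unbounded. They are thus linearly independent, and $\Delta_k>0$. As $\nu\to0$, we have $I_{ss}\asymp\nu$, $I_{\nu\nu}\sim\nu^{-2}$ and $I_{s\nu}=O(1)$, so $\Delta_k\asymp1/\nu$. As $\nu\to\infty$, use $\psi_1(x)=x^{-1}+x^{-2}/2+x^{-3}/6+O(x^{-5})$. Each of the two terms whose difference is $I_{\nu\nu}$ equals $k/\{2\nu(\nu+k)\}+k\nu^{-3}+O(\nu^{-4})$. Hence $\Delta_k\le I_{ss}I_{\nu\nu}=O(\nu^{-4})$.

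For $\pi^O$, put $t_r=\tr\{(K^{-1}\partial_\phi K)^r\}$ and $\xi=m+\nu+2$. The $t_r$ are the traces $\tr\Phi^r$ of OPML, because
\[
WK^{-1}W^\top=R^{-1}-R^{-1}X(X^\top R^{-1}X)^{-1}X^\top R^{-1}.
\]
In the coordinates $(s,\phi,\nu)$, their prior is the square root of the determinant of a symmetric matrix. Its $(s,\nu)$ block is the exact one with $k=m$. Its $(s,\phi)$ and $(\nu,\phi)$ entries are $-t_1I_{ss}/(\nu-2)$ and $-t_1I_{s\nu}/(\nu-2)$. Its $(\phi,\phi)$ entry is
\[
\frac14\Big\{c(\nu)(2t_2+t_1^2)-\frac{\nu+2}{\nu-2}t_1^2\Big\},\qquad
c(\nu)=\Big(1+\frac{2m}{\nu\xi}\Big)\frac{\nu^2}{(\nu-2)(\nu-4)} .
\]
The same elimination gives the determinant $\Delta_m\{2c(\nu)t_2+c^*(\nu)t_1^2\}/4$, where
\[
c^*(\nu)=\frac{2\nu+8}{(\nu-2)(\nu-4)}+\frac{4m\nu}{\xi(\nu-2)^2(\nu-4)} .
\]
On $\nu>\nu_0>4$ both coefficients are bounded, with $c\ge1$ and $c^*>0$. Since $t_1^2\le mt_2$, the determinant is uniformly of size $\Delta_mt_2$. Finally $\phi^2t_2=J_O^2$, and $\phi$ is the Jacobian of the change to $\theta$. \qed

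\subsection{Proof of Lemma~\ref{l:flat}}\label{a:flat}

By (C2), for small $\e$ the entries of $K$ are absolutely convergent sums of monomials $\e^t\ell^r$ with $r\in\{0,1\}$. The exponents $t$ lie in the locally finite set $\mathbb N_0+2\kappa\mathbb N_0$, or in $\mathbb N_0$ if $\kappa=\infty$. These sums can be differentiated termwise. Each $D_S$ is therefore such a sum, with bounded integers $r\ge0$. It either vanishes for small $\e$ or is asymptotic to its leading term. This proves the last assertion.

\emph{Convergence of $G$.} Let $x,x'$ be columns of $W$ of degrees $k\le k'$, and write $\langle h(r)\rangle=\sum_{i,j}x_ix'_jh(d_{ij})$. The polynomial $\|s-s'\|^{2l}$ has total degree $2l$, while $x\perp P_{k-1}$ and $x'\perp P_{k'-1}$. Hence
\begin{equation}\label{vanish}
\langle r^{2l}\rangle=0\qquad\text{for integers $l\ge0$ with }2l<k+k' .
\end{equation}
It follows that $\langle F(\e^2r^2)\rangle$ is $\e^{k+k'}$ times an analytic function of $\e$. For finite $\kappa$ and some $\delta>0$,
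\[
\langle T(\e r)\rangle=H(0)\,\e^{2\kappa}\times
\begin{cases}
\langle r^{2\kappa}\rangle+O(\e^\delta),&\kappa\text{ not an integer},\\
\langle r^{2\kappa}\log r\rangle-\ell\langle r^{2\kappa}\rangle+O(\e^\delta),&\kappa\text{ an integer}.
\end{cases}
\]
By \eqref{vanish}, the term in $\ell$ is absent when $k\ge\kappa$ and $k'>\kappa$.

Now divide by $\{\lambda(k)\lambda(k')\}^{1/2}$. According as $k<\kappa$, $k=\kappa$ or $k>\kappa$, the ratio $\e^k/\lambda(k)^{1/2}$ is $1$, $\ell^{-1/2}$ or a positive power of $\e$. In the same three cases, $\e^\kappa/\lambda(k)^{1/2}$ is a positive power of $\e$, $\ell^{-1/2}$ or $1$. Each entry of $G$ is therefore a linear combination of $1$, $\ell^{-1/2}$ and $\ell^{-1}$, plus a convergent sum of monomials whose powers of $\e$ are bounded below by a positive number. Thus $G$ has a limit $G_0$, and $\dot G=O(\ell^{-3/2})$. The same list shows that $G_0$ is block diagonal with respect to the three groups $k_i<\kappa$, $k_i=\kappa$ and $k_i>\kappa$.

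\emph{Positivity.} The limit $G_0$ is positive semidefinite, so it suffices to show that its form vanishes at no nonzero vector within any one group.

For $k_i>\kappa$, the form is $H(0)[d_{ij}^{2\kappa}]$, or $H(0)[d_{ij}^{2\kappa}\log d_{ij}]$ for integer $\kappa$, on a subspace of $P_{\lfloor\kappa\rfloor}^\perp$. We use the following classical fact (Wendland, 2005, Chapter 8). For distinct sites, $(-1)^{\lceil\kappa\rceil}[d_{ij}^{2\kappa}]$ for noninteger $\kappa>0$, and $(-1)^{\kappa+1}[d_{ij}^{2\kappa}\log d_{ij}]$ for integer $\kappa\ge1$, are positive definite on $P_{\lfloor\kappa\rfloor}^\perp$. This settles the third group.

For the other two, let $0\ne x\in U_k\cap U_{k-1}^\perp$. The tensor $\sum_ix_is_i^{\otimes k}$ is nonzero, since otherwise $x$ would be orthogonal to $U_k$. If $k=\kappa$, the value of the form at $x$ is
\[
-H(0)\sum_{i,j}x_ix_jd_{ij}^{2\kappa}=-H(0)(-2)^\kappa\Big\|\sum_ix_is_i^{\otimes\kappa}\Big\|^2\ne0 .
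\]
Finally, let $c\neq0$ be supported on $k_i<\kappa$, and split $Wc=\sum_kx^{(k)}$ by degree. By (C1),
\[
c^\top Gc=\int\Big|\sum_k\e^{-k}\sum_jx^{(k)}_je^{\mathrm i\e\,\omega\cdot s_j}\Big|^2f(\omega)\,d\omega .
\]
The expression inside the modulus tends to $\sum_k\sum_jx_j^{(k)}(\mathrm i\,\omega\cdot s_j)^k/k!$. This polynomial is nonzero, because its homogeneous part of degree $k$ is nonzero whenever $x^{(k)}\ne0$. Fatou's lemma gives $c^\top G_0c>0$.

\emph{The uniform estimates.} Put $D=\diag(\lambda_i\vee\eta)$. We have shown that $C^{-1}D\preceq K_\eta\preceq CD$ for small $\e$ and all $\eta\ge0$. This gives \eqref{lik}.

For symmetric $A$ and $0\preceq P\preceq Q$, we have $\tr(PAPA)\le\tr(QAPA)\le\tr(QAQA)$. Consequently,
\begin{equation}\label{norm}
\tr(K_\eta^{-1}AK_\eta^{-1}A)\asymp\|D^{-1/2}AD^{-1/2}\|^2
\end{equation}
uniformly in $A$, where $\|\cdot\|$ is the Frobenius norm. Gram matrices for the two inner products are then comparable, and so are their determinants. The Cauchy--Binet formula, applied to the right-hand inner product, gives \eqref{cb}. \qed

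\subsection{Proof of Lemma~\ref{l:order}}\label{a:order}

\emph{The cases involving $j_*$.} If $q=1$ and $L=1$, or if $q=2$ and $\eta=\lambda_{(1)}$, then $D=\lambda_{(1)}I$. By \eqref{norm}, $J\asymp\lambda_{(1)}^{-2}\|K\wedge\dot K\|$, where for $q=2$ all matrices are first projected orthogonally to $I$. Now
\[
K\wedge\dot K=\sum_{r<r'}(u_r\dot u_{r'}-\dot u_ru_{r'})\,C_r\wedge C_{r'} .
\]
If there is no pair $(u,v)$, this sum is zero. Otherwise every nonzero term has $u_r\le u$ and $u_{r'}\le v$. For $u=\e^t\ell^h$ and $v=\e^{t'}\ell^{h'}$,
\[
u\dot v-\dot uv=uv\{t'-t+(h-h')/\ell\}.
\]
If $t<t'$, this has order $uv$, and the rest of the sum is $o(uv)$. If $t=t'$, then $u=\e^t\ell$ and $v=\e^t$. The displayed quantity is then $\e^{2t}=uv/\ell$, and the rest is $O(\e^{2t+\delta})$ for some $\delta>0$. In every case $J\asymp j_*$.

Since $K=O(\lambda_{(1)})$, we have $v<u\le\lambda_{(1)}$. So a nonzero $j_*$ contains a positive power of $\e$, unless $u=\lambda_{(1)}=\e^t\ell$ and $v=\e^t$. In that case $j_*=\ell^{-2}$. This proves (c).

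\emph{The cases involving $\chi$.} Let $E=\dot\Lambda\Lambda^{-1}$. Its diagonal entries are $2\min(k_i,\kappa)$, less $1/\ell$ when $k_i=\kappa$. We have
\[
\Omega:=\Lambda^{-1/2}\dot K\Lambda^{-1/2}=\tfrac12(EG+GE)+\dot G .
\]
This converges, and its last diagonal entry has a positive limit because $n_0\le1<m$. By \eqref{norm}, $J_O\asymp1$.

Let $L\ge2$. The matrix $(E-E_{11}I)/\chi$ tends to a diagonal matrix $E_0$, which is zero on the first block and positive on the others. Also $\dot G/\chi\to0$. Therefore
\[
(\Omega-E_{11}G)/\chi\longrightarrow\Omega_0=\tfrac12(E_0G_0+G_0E_0).
\]
The first diagonal block of $\Omega_0$ is zero and the others are positive definite. Thus $G_0$ and $\Omega_0$ are linearly independent. Subtracting a multiple of $K$ from $\dot K$ does not change a Gram determinant, so $J\asymp\chi$ when $q=1$. Without regressors we have $\tilde L\ge2$ and $\tilde\chi=1$, so $\tilde J\asymp1$. This completes (a).

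Let $q=2$ and $\eta=\lambda_{(s)}$ with $s\ge2$. Let $\Pi$ project onto blocks $1,\dots,s$, and $\Pi'$ onto blocks $s,\dots,L$. After multiplication on both sides by $D^{-1/2}$, the matrices $K$, $(\dot K-E_{11}K)/\chi$ and $\eta I$ tend to
\[
\Pi G_0\Pi,\qquad\Pi\Omega_0\Pi,\qquad\Pi' .
\]
So $J=O(\chi)$, and $J\asymp\chi$ if these limits are independent.

Suppose that a combination of them with coefficients $c_1,c_2,c_3$ vanishes. The first diagonal block gives $c_1=0$. If $s\ge3$, the second block gives $c_2=0$, and then $c_3=0$. If $s=2<L$, the last block gives $c_3=0$, and then $c_2=0$. If $s=L=2$, a nontrivial relation exists only when $\Omega_0$ is a multiple of $\Pi'$, which is the degenerate case. This proves (b). \qed

\subsection{Proof of Corollary~\ref{c:table}}\label{a:table}

Here $n_0=0$ and $n_1=2$. The five collinear sites give $k_m\ge4$ and at least four distinct distances.

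Suppose that $h(0)=0$ and that $W^\top[h(d_{ij})]W$ is a multiple of $I$. Evaluating on differences of coordinate vectors shows that $h$ is constant on the distances. A nontrivial combination of $1,r^t,r^{t'}$ with $0<t<t'$, or of $1,r^2,r^2\log r$, has at most two positive zeros. Hence, for both values of $q$, $u$ and $v$ are the first two nonconstant monomials of $\rho(\e r)$:
\begin{center}
\begin{tabular}{ll@{\qquad}ll}
Spherical&$(\e,\e^3)$&Mat\'ern, $\kappa=1$&$(\e^2\ell,\e^2)$\\
$\alpha<2$&$(\e^\alpha,\e^{2\alpha})$&Mat\'ern, $1<\kappa<2$&$(\e^2,\e^{2\kappa})$\\
$\alpha=2$&$(\e^2,\e^4)$&Mat\'ern, $\kappa=2$&$(\e^2,\e^4\ell)$\\
Mat\'ern, $\kappa<1$&$(\e^{2\kappa},\e^2)$&Mat\'ern, $\kappa>2$&$(\e^2,\e^4)$
\end{tabular}
\end{center}
The upper bound $3$ in the table is condition (iii). It remains to evaluate (iv).

\emph{The case $\kappa<1$.} There is one scale, equal to $u$. The only test monomial is $u^{a-1}$ for $\pi^O$ and $\pi^I$ without a nugget, and $u^{a-2}v$ for $\pi^R$. These give the stated bounds.

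\emph{The case $\kappa=1$.} The scales are $\e^2\ell$, with multiplicity two, and $\e^2$. Without a nugget, $M_0=\e^{2(a-1)}\ell^{-1}$ for $\pi^O$ and $\pi^I$, and $M_0=\e^{2(a-1)}\ell^{-2}$ for $\pi^R$. With a nugget, the two test monomials are $(\e^2\ell)^{a-1}\ell^{-2}$ and $O(\e^{2(a-1)}\ell^{-2})$. Both are integrable if $a\ge1$, and the first is not if $a<1$.

\emph{The case $\kappa>1$ without a nugget.} Here $j_0=1$ for all three priors, and the power of $\e$ in $M_0$ is $2\bar\kappa(a-a_0)$. Let $a=a_0$. Logarithms occur only if $\kappa$ is an integer with $\kappa\le k_m$. If $\kappa<k_m$, then $M_0=\ell^{-n_\kappa/2}$, which is integrable exactly when $n_\kappa\ge3$. If $\kappa=k_m$, then $M_0=\ell^{b-n_\kappa/2}$ with $b=\sum_ik_i/(2\kappa)\ge n_\kappa/2$, which is not integrable.

\emph{The case $\kappa>1$ with a nugget.} The design is not degenerate. For $\kappa\ge2$ this holds because $L\ge3$. For $1<\kappa<2$, take second differences on the five collinear sites, with steps one and two. They lie in $P_1^\perp$ and have equal length, but the values of $[d_{ij}^{2\kappa}]$ on them are in the ratio $2^{2\kappa}$. So the second block of $G_0$ is not scalar.

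Put $c=\min(\kappa,2)$. The test at $\lambda_{(1)}=\e^2$ is passed exactly when $a>2-c$. At any other scale $\lambda$, containing $\e^{2e}$ say, we have $j_\lambda=1$. The power of $\e$ in $M_\lambda$ is then positive exactly when
\[
a>1-\frac12\sum_{1\le k<e}n_k(1-k/e).
\]
This bound is nonincreasing in $e$. At the second scale $e=c$, and the bound equals $1/c$, which is at least $2-c$. At $a=1/c$, the monomial at that scale is $1$, or $\ell^{1/2}$ if $\kappa=2$, and neither is integrable. Hence (iv) is equivalent to $a>1/c$. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt}
\item Barthelm\'e, S., P.-O. Amblard, N. Tremblay and K. Usevich (2023). Gaussian process regression in the flat limit. \emph{Ann. Statist.} 51. arXiv:2201.01074.
\item Barthelm\'e, S. and K. Usevich (2021). Spectral properties of kernel matrices in the flat limit. \emph{SIAM J. Matrix Anal. Appl.} 42, 17--57.
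\item Berger, J. O., V. De Oliveira and B. Sans\'o (2001). Objective Bayesian analysis of spatially correlated data. \emph{J. Amer. Statist. Assoc.} 96, 1361--1374.
\item Diab, N. and D. Batenkov (2024). Spectral properties of infinitely smooth kernel matrices in the single cluster limit, with applications to multivariate super-resolution. arXiv:2407.10600.
\item Fonseca, T. C. O., M. A. R. Ferreira and H. S. Migon (2008). Objective Bayesian analysis for the Student-t regression model. \emph{Biometrika} 95, 325--333.
\item Gu, M. and V. De Oliveira (2025). Prior distributions for Gaussian processes in computer model emulation and calibration. arXiv:2503.12257.
\item Gu, M., X. Wang and J. O. Berger (2018). Robust Gaussian stochastic process emulation. \emph{Ann. Statist.} 46, 3038--3066.
\item He, D., D. Sun and L. He (2021). Objective Bayesian analysis for the Student-t linear regression. \emph{Bayesian Anal.} 16, 129--145.
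\item Kazianka, H. and J. Pilz (2012). Objective Bayesian analysis of spatial data with uncertain nugget and range parameters. \emph{Canad. J. Statist.} 40, 304--327.
\item Lange, K. L., R. J. A. Little and J. M. G. Taylor (1989). Robust statistical modeling using the t distribution. \emph{J. Amer. Statist. Assoc.} 84, 881--896.
\item Mur\'e, J. (2021). Propriety of the reference posterior distribution in Gaussian process modeling. \emph{Ann. Statist.} 49, 2356--2377.
\item Ordo\~nez, J. A., M. O. Prates, L. A. Matos and V. H. Lachos (2020). Objective Bayesian analysis for spatial Student-t regression models. arXiv:2004.04341.
\item Osiewalski, J. and M. F. J. Steel (1993). Robust Bayesian inference in elliptical regression models. \emph{J. Econometrics} 57, 345--363.
\item Ren, C., D. Sun and C. He (2012). Objective Bayesian analysis for a spatial model with nugget effects. \emph{J. Statist. Plann. Inference} 142, 1933--1946.
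\item Schaback, R. (2005). Multivariate interpolation by polynomials and radial basis functions. \emph{Constr. Approx.} 21, 293--317.
\item Vallejos, C. A. and M. F. J. Steel (2013). On posterior propriety for the Student-t linear regression model under Jeffreys priors. arXiv:1311.1454.
\item Wathen, A. J. and S. Zhu (2015). On spectral distribution of kernel matrices related to radial basis functions. \emph{Numer. Algorithms} 70, 709--726.
\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\end{list}

\end{document}
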